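\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wto}{\rightsquigarrow}
\allowdisplaybreaks

\title{The boosted HP filter: exactly when it is consistent,\\ how fast it converges, and where it stops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency of the boosted Hodrick--Prescott filter has so far been established one trend model at a time. This paper characterizes it for the exact finite-sample filter and every trend with a non-affine functional limit. With sample size $n$, penalty $\lambda$ and $m$ iterations, the filter is consistent if and only if $\lambda/(mn^4)\to0$. The tuning may depend on the data, and convergence is uniform up to the endpoints when the limit is continuous. For integrated, fractional and local-to-unity trends we find the exact rate and constant of the squared error. The end of the sample causes the rate to saturate at integration order three. We also prove that the uncapped BIC stopping rule is consistent for every penalty sequence, and derive the limit distribution of the number of iterations it selects.
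\end{abstract}

\section{Introduction}

Any measurement of the business cycle depends on a prior judgment about the trend, and for policy that judgment matters most at the latest observation. The usual starting point is the decomposition
\begin{equation}
x_t=f_t+c_t,\qquad t=1,\dots,n,
\end{equation}
of an observed series into a trend $f_t$ and a cycle $c_t$. The Hodrick--Prescott (HP) filter (Whittaker, 1923; Hodrick and Prescott, 1997) estimates the trend by minimizing
\begin{equation}\label{eq:hp}
\sum_{t=1}^n(x_t-f_t)^2+\lambda\sum_{t=3}^n(\Delta^2f_t)^2 .
\end{equation}

Phillips and Jin (2021) argued that conventional penalties behave like $\lambda=\mu n^4$, and that the filter then leaves part of a unit root trend in the fitted cycle. Phillips and Shi (2021, hereafter PS) responded with the boosted HP (bHP) filter, which applies the smoother $m$ times to successive residuals. They obtained consistency for unit root trends as $m,n\to\infty$ and proposed an information criterion (BIC) for choosing $m$. Mei, Phillips and Shi (2022, hereafter MPS) extended consistency to $I(q)$ and local-to-unity (LUR) trends. Biswas, Sabzikar and Phillips (2022) extended it to fractional Brownian limits.

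These results give sufficient conditions, each built on a series expansion of a particular limit process. The theorems of MPS provide no rate and do not cover the data-driven $m$ used in applications. Their proofs also replace the solution of \eqref{eq:hp} by a doubly infinite moving average, which has no endpoints.

This paper works with the exact solution of \eqref{eq:hp} and strengthens the theorems of MPS in three ways. First, Theorem \ref{thm:iff} shows that $\lambda/(mn^4)\to0$ is necessary and sufficient for consistency. It needs only a functional limit for the trend, allows arbitrary data-dependent tuning, and gives uniform convergence over the whole sample when the limit is continuous. Second, Theorem \ref{thm:rate} gives the leading term of the estimation error. For $\lambda=\mu n^4$ the standardized root mean squared error has exact order $m^{-1/8}$ for $I(1)$ and LUR trends, $m^{-3/8}$ for $I(2)$ trends, and $m^{-5/8}$ for every $I(q)$ trend with $q\ge3$. Third, Theorem \ref{thm:bic} proves consistency of the BIC-stopped filter and gives the limit laws of its stopping time and its error. To our knowledge, this is the first limit theory for that rule.

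Several other lines of work are related. The finite-sample HP weights were derived by de Jong and Sakarya (2016) and Cornea-Madeira (2017). Algebraic and spectral properties of the bHP filter were studied by Knight (2021) and Yamada (2024). That raising $m$ acts like lowering $\lambda$ was observed by PS and pursued by Biswas et al.\ (2022). In nonparametric regression, Silverman (1984), Nychka (1995) and Eggermont and LaRiccia (2006) compare a single spline smoother with a kernel estimator. Rice and Rosenblatt (1983) showed that its boundary bias can dominate the integrated error, and B\"uhlmann and Yu (2003) obtained mean square rates for boosted splines by an eigenvalue analysis. Our main tool is a kernel-type bound on the bHP weights that is uniform in the number of iterations. Its proof adapts the exponential conjugation method of Combes and Thomas (1973).

Section \ref{sec:filter} presents this bound and Section \ref{sec:app} states the three theorems. Section \ref{sec:num} compares the formulas with published simulations, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

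\section{Smoothing effects of the finite-sample filter}\label{sec:filter}

Let $n\ge5$, let $D'$ be the $(n-2)\times n$ second-difference matrix, and put $K=DD'$. The minimizer of \eqref{eq:hp} is $Sx$, where $S=(I+\lambda K)^{-1}$. With $R=I-S$ and $S_m=I-R^m$, the bHP cycle and trend are
\[
\hat c^{(m)}=R^mx,\qquad \hat f^{(m)}=S_mx .
\]
The case $m=1$ is the HP filter. Define
\begin{equation}
h=(\lambda/m)^{1/4},\qquad g_m(z)=\Big(\frac{mz}{1+mz}\Big)^m,\qquad\text{so that}\quad R^m=g_m(h^4K).
\end{equation}

We write $\|x\|$ for the Euclidean norm, $|x|_p=(n^{-1}\sum_t|x_t|^p)^{1/p}$ and $|x|_\infty=\max_t|x_t|$. For $\ell>0$ let $\bar\ell=\min\{\max(\ell,1),n\}$. For $\ell\ge1$ define the modulus of continuity
\[
w_p(x,\ell)=\max_{1\le j\le\ell}\Big(n^{-1}\sum_{t=1}^{n-j}|x_{t+j}-x_t|^p\Big)^{1/p},
\]
with the usual change for $p=\infty$. Let $\Pi$ be the orthogonal projection onto affine sequences, which form the null space of $K$. Weak convergence is denoted by $\wto$.

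\subsection{Localization}

The next lemma says that the bHP filter is a local average with bandwidth $h$, at every date and for every number of iterations.

\begin{lem}\label{lem:main}
There is an absolute constant $C$ such that the following hold for all $n$, $\lambda>0$, $m\ge1$, $1\le p\le\infty$ and $x\in\mathbb R^n$.
\begin{enumerate}
\item[(a)] $|(S_m)_{st}|\le C\,\bar h^{-1}\,(1+|s-t|/\bar h)^{-4}$ for all $1\le s,t\le n$.
\item[(b)] $|S_mx|_p\le C|x|_p$ and $|R^mx|_p\le C\,w_p(x,\bar h)$.
\item[(c)] $|R^mx|_2\ge\exp\{-n^4/(16h^4)\}\,|(I-\Pi)x|_2$.
\end{enumerate}
\end{lem}

\begin{rem}
Uniformity in $m$ is the essential point. Absolute summability of the HP weights gives only $|R^mx|_\infty\le C^m|x|_\infty$. That bound would allow a uniformly small approximation error to be magnified as $m\to\infty$, and part (b) rules this out.
\end{rem}

\begin{rem}
The doubly infinite residual filter, iterated $m$ times, annihilates polynomials of degree $4m-1$. The matrix $R^m$ annihilates only affine sequences, whatever the value of $m$. Theorem \ref{thm:rate} shows that this difference determines the convergence rate for smooth trends.
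\end{rem}

\section{Applications}\label{sec:app}

\subsection{General Trends}

Given constants $a_n>0$, let $F_n$ be the step function equal to $f_t/a_n$ on $[(t-1)/n,t/n)$, with $F_n(1)=f_n/a_n$. Define $\hat F_n$ from $\hat f^{(m)}$ in the same way. Triangular arrays are allowed. For $p<\infty$, ``$F_n\wto X$ in $\mathbb B_p$'' means convergence in distribution in $L^p[0,1]$. For $p=\infty$ it means convergence in distribution in $D[0,1]$ to a limit with continuous paths.

\begin{assumption}\label{as:gen}
For some $p\in[2,\infty]$, $F_n\wto X$ in $\mathbb B_p$ and $|c|_p=o_p(a_n)$. With probability one, $X$ is not an affine function.
\end{assumption}

\begin{thm}\label{thm:iff}
Let Assumption \ref{as:gen} hold, and let $\lambda=\lambda_n>0$ and $m=m_n\in\mathbb N$ be arbitrary, possibly data-dependent, random variables. The following are equivalent as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\lambda/(mn^4)\to_p0$;
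\item[(ii)] $a_n^{-1}|\hat f^{(m)}-f|_p\to_p0$;
\item[(iii)] $\hat F_n\wto X$ in $\mathbb B_p$.
\end{enumerate}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) do not require $X$ to be non-affine.
\end{thm}

When $\lambda=\mu n^4$, condition (i) says that $m\to\infty$. Taking $p=\infty$ yields the conclusions of Theorems 1 and 2 and Corollary 1 of MPS for the exact filter, uniformly over $t=1,\dots,n$. The same statement covers fractional Brownian motion, diffusions with stochastic volatility and any continuous drift. Skorokhod convergence implies convergence in $L^p$ for $p<\infty$, so structural breaks and L\'evy limits are covered in those norms. With $m=1$, the theorem says that the HP filter is consistent exactly when $\lambda=o(n^4)$.

Assumption \ref{as:gen} makes the cycle negligible relative to the trend, as in MPS. The filter also recovers a trend that is much smaller than the cycle.

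\begin{cor}\label{cor:weak}
Suppose that $F_n\wto X$ in $\mathbb B_2$ and that the largest eigenvalue of $\E cc'$ is bounded. If $\lambda$ and $m$ are nonrandom, $h/n\to0$ and $a_n^2\bar h\to\infty$, then $|\hat f^{(m)}-f|_2=o_p(a_n)$. Such tuning exists whenever $na_n^2\to\infty$.
\end{cor}

We next describe what is left in the cycle when $m$ is fixed. On $L^2[0,1]$ let $\mathcal P$ be the projection onto affine functions, let $(\mathcal J\phi)(r)=\int_0^r(r-s)\phi(s)ds$, and put $\mathcal C=(I-\mathcal P)\mathcal J\mathcal J^*(I-\mathcal P)$.

\begin{prop}\label{prop:hp}
Let Assumption \ref{as:gen} hold, let $\lambda=\mu n^4$ and fix $m$. The step function of $\hat c^{(m)}/a_n$ converges in distribution in $L^2[0,1]$, jointly with $F_n$, to $(I+\mathcal C/\mu)^{-m}(I-\mathcal P)X$.
\end{prop}

\begin{rem}
This limit integrates to zero, as it must because the residuals from \eqref{eq:hp} sum to zero. The limiting cycle obtained from the doubly infinite filter in Proposition 1 of MPS has a nondegenerate Gaussian integral. The two filters therefore have different limits when $\lambda=\mu n^4$.
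\end{rem}

\subsection{Integrated, Fractional and Local Unit Root Processes}

Exact rates require a model for the trend.

\begin{assumption}\label{as:model}
Let $d=q+\eta$ with $q\in\mathbb N$ and $|\eta|<1/2$. Let $u_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, where $\sum\psi_j^2<\infty$ and the $\varepsilon_t$ are i.i.d.\ with mean zero, unit variance and finite fourth moment. The spectral density of $u_t$ is $(2\pi)^{-1}|\xi|^{-2\eta}s(\xi)$, where $s$ is bounded and $s(\xi)\to\omega^2>0$ as $\xi\to0$. Either
\begin{enumerate}
\item[(I)] $\Delta^qf_t=u_t$ for $t\ge1$, with fixed initial values; or
\item[(L)] $d=1$ and $f_t=\e^{\gamma/n}f_{t-1}+u_t$, with $\gamma\in\mathbb R$ and $f_0=o_p(\sqrt n)$.
\end{enumerate}
The cycle satisfies $\sup_t\E c_t^2<\infty$.
\end{assumption}

The $I(q)$ and LUR models of MPS have $\eta=0$. By Lemma \ref{lem:fclt}, Assumption \ref{as:gen} holds with $p=2$ and $a_n=n^{d-1/2}$. In case (I), $X$ is the $(q-1)$-fold integral of a fractional Brownian motion with Hurst index $\eta+1/2$. In case (L) it is an Ornstein--Uhlenbeck process. Put $\nu=\min(d,3)$ and $Y_n=n^{5/2-d}\Delta^2f_n$, and define
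\[
\Xi=\begin{cases}\omega^2,&d<3,\\ \omega^2+4X''(1)^2,&d=3,\\ 4X''(1)^2,&d>3.\end{cases}
\]
Let $\Xi_n$ be the same expression with $Y_n$ in place of $X''(1)$. Finally, with $a=(2\nu-1)/4$, set
\begin{equation}\label{eq:const}
\kappa_\nu(m)=\frac{m^a\,\Gamma(a)\,\Gamma(2m-a)}{4\pi\,\Gamma(2m)},\qquad
\chi(m)=\sqrt{\frac m\pi}\,\frac{\Gamma(m-1/2)}{\Gamma(m)} .
\end{equation}
As $m\to\infty$ these tend to $\kappa_\nu(\infty)=2^{-a}\Gamma(a)/(4\pi)$ and $\chi(\infty)=\pi^{-1/2}$.

\begin{thm}\label{thm:rate}
Let Assumption \ref{as:model} hold, and let $\lambda$ and $m$ be any nonrandom sequences with $h\to\infty$ and $h/n\to0$.
\begin{enumerate}
\item[(a)] We have $\Xi_n\wto\Xi$, where $\Xi>0$ almost surely, and
\[
\frac1{n^{2d}}\sum_{t=1}^n\big(\hat f_t^{(m)}-f_t\big)^2=\kappa_\nu(m)\Big(\frac hn\Big)^{2\nu-1}\{\Xi_n+o_p(1)\}.
\]
\item[(b)] If $d>5/2$, then $Y_n\wto X''(1)$ and the error at the last observation is
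\[
\frac{f_n-\hat f_n^{(m)}}{n^{d-1/2}}=\chi(m)\Big(\frac hn\Big)^2\{Y_n+o_p(1)\}.
\]
\end{enumerate}
\end{thm}

\begin{example}
Take the setting of MPS, with $\eta=0$, $\lambda=\mu n^4$ and $m\to\infty$, and suppose $m=o(n^4)$. Let $B_j$ be the $(j-1)$-fold integral of a Brownian motion with variance $\omega^2$, and write $\mathcal E=n^{-2q}\sum_t(\hat f^{(m)}_t-f_t)^2$. Then
\begin{align*}
(m/\mu)^{1/4}\mathcal E&\to_p\kappa_1(\infty)\,\omega^2&&\text{for $I(1)$ and LUR trends},\\
(m/\mu)^{3/4}\mathcal E&\to_p\kappa_2(\infty)\,\omega^2&&\text{for } q=2,\\
(m/\mu)^{5/4}\mathcal E&\wto\kappa_3(\infty)\{\omega^2+4B_1(1)^2\}&&\text{for } q=3,\\
(m/\mu)^{5/4}\mathcal E&\wto4\kappa_3(\infty)B_{q-2}(1)^2&&\text{for } q\ge4 .
\end{align*}
For every $q\ge3$ we also have $\sqrt m\,n^{1/2-q}(f_n-\hat f_n^{(m)})\wto\sqrt{\mu/\pi}\,B_{q-2}(1)$.
\end{example}

\begin{rem}
Beyond $d=3$, additional smoothness does not improve the rate. The leading error is then determined by one random variable, the curvature of the trend at the final date. Part (b) also gives its sign: the filter understates an accelerating trend at the end of the sample, and so overstates the current cycle.
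\end{rem}

\subsection{Data-Driven Stopping}

The criterion proposed by PS and used by MPS is
\begin{equation}\label{eq:ic}
IC(m)=\frac{\|R^mx\|^2}{\|Rx\|^2}+\log n\,\frac{\tr S_m}{\tr R}.
\end{equation}
Let $\hat m$ be its smallest minimizer over the integers $1\le m\le M_n$, where $M_n\in\mathbb N\cup\{\infty\}$ is a nonrandom cap. Put $\hat m=1$ if $Rx=0$. The proof below shows that a minimizer exists when $M_n=\infty$.

\begin{thm}\label{thm:bic}
(a) Let Assumption \ref{as:gen} hold and let $\lambda=\lambda_n>0$ be any nonrandom sequence. Then $a_n^{-1}|\hat f^{(\hat m)}-f|_p\to_p0$ if and only if $\lambda/(M_nn^4)\to0$. In particular, the uncapped rule is consistent for every penalty sequence.

(b) Let Assumption \ref{as:model} hold, $\lambda=\mu n^4$ and $M_n=\infty$. Define
\[
V=\big\|(I+\mathcal C/\mu)^{-1}(I-\mathcal P)X\big\|_{L^2}^2,\qquad Z=\frac{2^a\,\Gamma(3/4)}{\Gamma(1+a)}\,\frac V\Xi .
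\]
Then $0<Z<\infty$ almost surely and, jointly,
\begin{gather*}
\Big(\frac{\log n}n\Big)^{2/\nu}\hat m\wto\mu Z^{-2/\nu},\\
\Big(\frac n{\log n}\Big)^{1-\frac1{2\nu}}\frac1{n^{2d}}\sum_{t=1}^n\big(\hat f_t^{(\hat m)}-f_t\big)^2\wto\kappa_\nu(\infty)\,\Xi\,Z^{1-\frac1{2\nu}} .
\end{gather*}
\end{thm}

\begin{rem}\label{rem:bic}
The selected number of iterations has order $(n/\log n)^2$ for $I(1)$ and LUR trends, $n/\log n$ for $I(2)$ trends, and $(n/\log n)^{2/3}$ for $d\ge3$. With $\lambda=\mu n^4$, a fixed cap such as the default value $200$ destroys consistency. The theorem also shows a limitation of the uncapped rule. For a unit root trend its unstandardized mean squared error has order $\sqrt{n\log n}$. This is small relative to the variance of the trend, but eventually exceeds the variance of a stationary cycle.
\end{rem}

\section{Comparison with Simulations}\label{sec:num}

Theorem \ref{thm:rate} permits fixed $m$, so it can be compared with the Monte Carlo results that MPS report for $m=1$ and $m=2$. Their designs have $\omega^2=1$. The predicted mean squared error (MSE) of the HP filter is $(3\sqrt2/16)\lambda^{1/4}$ for an $I(1)$ trend and $(\sqrt2/16)\lambda^{3/4}$ for an $I(2)$ trend. A second iteration multiplies these by $77/96$ and $15/32$, respectively.

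\begin{table}[h]
\centering
\caption{Leading term of the MSE and the simulated MSE reported by MPS}\label{tab}
\smallskip
\begin{tabular}{cc|rr|rr}
\hline\hline
&&\multicolumn{2}{c|}{$\lambda=1600$, $n=300$}&\multicolumn{2}{c}{$\lambda=129600$, $n=900$}\\
Trend&$m$&Theory&MPS&Theory&MPS\\\hline
$I(1)$&1&1.68&1.80&5.03&5.09\\
$I(1)$&2&1.35&1.52&4.04&4.16\\
$I(2)$&1&22.36&26.26&603.74&606.74\\
$I(2)$&2&10.48&15.50&283.00&287.26\\\hline\hline
\end{tabular}
\end{table}

The simulated values in Table \ref{tab} come from DGP1 and the unit root case of DGP4 in Tables 1 and 2 of MPS. At the larger penalty, agreement is within about three percent. The leading term omits leakage from the cycle, which is $O(1/h)$ in these designs and matters more at the smaller penalty.

\section{Conclusion}\label{sec:con}

The ratio $\lambda/(mn^4)$ decides whether the bHP filter is consistent, regardless of how the trend is generated or how the tuning parameters are chosen. For the standard trend models the same ratio gives the exact convergence rate, and it leads to a limit theory for the BIC rule. Theorem \ref{thm:rate} does not cover half-integer orders of integration or give exact rates in the uniform norm. Remark \ref{rem:bic} also suggests looking for a criterion that stops later when the cycle itself is the object of interest.

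\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Biswas, E., F. Sabzikar and P. C. B. Phillips (2022). Boosting the HP filter for trending time series with long range dependence. Cowles Foundation Discussion Paper 2347.
\item B\"uhlmann, P. and B. Yu (2003). Boosting with the $L_2$ loss: regression and classification. \emph{Journal of the American Statistical Association} 98, 324--339.
\item Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics} 34, 251--270.
\item Cornea-Madeira, A. (2017). The explicit formula for the Hodrick--Prescott filter in a finite sample. \emph{Review of Economics and Statistics} 99, 314--318.
\item Davydov, Yu. A. (1970). The invariance principle for stationary processes. \emph{Theory of Probability and Its Applications} 15, 487--498.
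\item de Jong, R. M. and N. Sakarya (2016). The econometrics of the Hodrick--Prescott filter. \emph{Review of Economics and Statistics} 98, 310--317.
\item Eggermont, P. P. B. and V. N. LaRiccia (2006). Uniform error bounds for smoothing splines. arXiv:math/0612776.
\item Giraitis, L., H. L. Koul and D. Surgailis (2012). \emph{Large Sample Inference for Long Memory Processes}. Imperial College Press.
\item Hodrick, R. J. and E. C. Prescott (1997). Postwar U.S. business cycles: an empirical investigation. \emph{Journal of Money, Credit and Banking} 29, 1--16.
\item Knight, K. (2021). The boosted Hodrick--Prescott filter, penalized least squares, and Bernstein polynomials. Manuscript, University of Toronto.
\item Mei, Z., P. C. B. Phillips and Z. Shi (2022). The boosted HP filter is more general than you might think. arXiv:2209.09810 (revised version).
\item Nychka, D. (1995). Splines as local smoothers. \emph{Annals of Statistics} 23, 1175--1197.
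\item Phillips, P. C. B. and S. Jin (2021). Business cycles, trend elimination, and the HP filter. \emph{International Economic Review} 62, 469--520.
\item Phillips, P. C. B. and Z. Shi (2021). Boosting: why you can use the HP filter. \emph{International Economic Review} 62, 521--570.
\item Rice, J. and M. Rosenblatt (1983). Smoothing splines: regression, derivatives and deconvolution. \emph{Annals of Statistics} 11, 141--156.
\item Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{Annals of Statistics} 12, 898--916.
\item Whittaker, E. T. (1923). On a new method of graduation. \emph{Proceedings of the Edinburgh Mathematical Society} 41, 63--75.
\item Yamada, H. (2024). Boosted HP filter: several properties derived from its spectral representation. In \emph{Computational Science and Its Applications (ICCSA 2024)}. Springer.
\end{list}}

\appendix
\numberwithin{equation}{section}
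\section{Proofs}

The constant $C$ may change from line to line. It never depends on $n$, $m$ or $\lambda$. In $\|\Delta u\|$ and $\|\Delta^2u\|$ the sums run over all available differences, so that $u^*Ku=\|\Delta^2u\|^2$.

\subsection{Preparatory Results}

\begin{lemma}\label{lem:sob}
For $u\in\mathbb C^n$ and $1\le\ell\le n$,
\[
\ell^{1/2}|u|_\infty+\ell\|\Delta u\|\le C(\|u\|+\ell^2\|\Delta^2u\|).
\]
\end{lemma}

\begin{proof}
Consider a block $J$ of $L=\max(3,\lceil\ell\rceil)$ consecutive indices, and let $\|\cdot\|_J$ denote norms computed within it. On $J$ write $u=u^0+u^1$, where $u^0$ is affine and agrees with $u$ at the first two indices. Summation and the Cauchy--Schwarz inequality give
\[
\max_J|\Delta u^1|\le L^{1/2}\|\Delta^2u\|_J,\qquad\max_J|u^1|\le L^{3/2}\|\Delta^2u\|_J .
\]
Hence $\|u^0\|_J\le\|u\|_J+L^2\|\Delta^2u\|_J$. If $u^0$ has mean $b_0$ and slope $b_1$, then $\|u^0\|_J^2=L|b_0|^2+L(L^2-1)|b_1|^2/12$. Combining these facts,
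\[
L^{1/2}\max_J|u|+L^{3/2}\max_J|\Delta u|\le C(\|u\|_J+L^2\|\Delta^2u\|_J).
\]
This bounds $|u|_\infty$ and $L\|\Delta u\|_J$. Cover $\{1,\dots,n\}$ by such blocks so that each adjacent pair lies in some block and each index lies in at most three. Squaring and summing bounds $\|\Delta u\|$.
\end{proof}

\begin{lemma}\label{lem:res}
There are absolute constants $C,\delta>0$ such that, for all $\ell>0$ and $\zeta\in\{-1,\e^{\pm\ii\pi/4}\}$,
\[
\big|[(\ell^4K-\zeta I)^{-1}]_{st}\big|\le C\,\Phi_\ell(s-t),\qquad\Phi_\ell(j):=\bar\ell^{-1}\e^{-\delta|j|/\bar\ell}.
\]
\end{lemma}

\begin{proof}
Put $H=\ell^4K-\zeta I$ and $N(u)^2=\|u\|^2+\ell^4\|\Delta^2u\|^2$. For $b,b'\ge0$ we have $|b-\e^{\ii\phi}b'|\ge(b+b')|\sin(\phi/2)|$. Hence $|u^*Hu|\ge N(u)^2/3$. Also
\begin{equation}\label{eq:N}
\bar\ell^{1/2}|u|_\infty\le CN(u)\quad(\ell>0),\qquad \ell^2\bar\ell^{-1}\|\Delta u\|\le CN(u)\quad(0<\ell\le n).
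\end{equation}
These inequalities are trivial for $\ell<1$. Otherwise they follow from Lemma \ref{lem:sob} applied with $\bar\ell$.

Suppose $\ell\le n$, and let $W=\mathrm{diag}(\e^{\alpha t})$ with $\alpha=\pm\delta/\bar\ell$ and $\delta\le1$. With $\varrho_\pm=1-\e^{\mp\alpha}$,
\[
\e^{\mp\alpha t}(\Delta^2W^{\pm1}u)_t=\Delta^2u_t+2\varrho_\pm\Delta u_{t-1}+\varrho_\pm^2u_{t-2}.
\]
Since $|\varrho_\pm|\le2\delta/\bar\ell$ and $\ell\le\bar\ell$, \eqref{eq:N} shows that the last two terms have norm at most $C\delta\ell^{-2}N(u)$. Now $u^*WKW^{-1}u=\sum_t\overline{(\Delta^2Wu)_t}\,(\Delta^2W^{-1}u)_t$, and the exponential factors cancel in each summand. Therefore
\[
|u^*WHW^{-1}u-u^*Hu|\le C\delta N(u)^2 .
\]
Fix $\delta$ so small that $|u^*WHW^{-1}u|\ge N(u)^2/4$ for all $u$.

Let $u$ be the $t$th column of $WH^{-1}W^{-1}$. Then $N(u)^2\le4|u_t|$, and \eqref{eq:N} gives $\bar\ell|u|_\infty^2\le C|u|_\infty$. Thus $\e^{\alpha(s-t)}|(H^{-1})_{st}|=|u_s|\le C/\bar\ell$. Choosing the sign of $\alpha$ proves the claim. If $\ell>n$, use the same argument with $W=I$ and note that $\e^{-\delta|s-t|/n}\ge\e^{-1}$.
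\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
\textbf{Part (a).} Let $z\ne0$ lie in the sector $|\arg z|\le\pi/4$. Bernoulli's inequality gives $|1+1/(mz)|^m\ge1+\mathrm{Re}(1/z)$. Also $|1-b^m|\le m|1-b|$ when $|b|\le1$. Hence, for every $m$,
\begin{equation}\label{eq:g}
|g_m(z)|\le\min(1,\sqrt2|z|),\qquad|1-g_m(z)|\le1/|z| .
\end{equation}
The function $\varphi=g_1-g_m$ is therefore holomorphic near the closed sector, vanishes at zero, and satisfies $|\varphi(z)|\le3\min(|z|,|z|^{-1})$ in the sector. Apply Cauchy's formula on the boundary $\Lambda$ of the sector to each eigenvalue of $h^4K$. This is valid for the zero eigenvalue too, since $\varphi(z)/z$ is holomorphic. We obtain
\[
S_m=(I+h^4K)^{-1}+\frac1{2\pi\ii}\int_\Lambda\varphi(z)(zI-h^4K)^{-1}dz .
\]
For $z=y^{-4}\zeta$ with $\zeta=\e^{\pm\ii\pi/4}$, we have $(zI-h^4K)^{-1}=-y^4\{(hy)^4K-\zeta I\}^{-1}$. With $j=s-t$, Lemma \ref{lem:res} yields
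\[
|(S_m)_{st}|\le C\Phi_h(j)+C\int_0^\infty\min(y^4,y^{-4})\,\Phi_{hy}(j)\,\frac{dy}y .
\]
The ratio $\overline{hy}/\bar h$ lies between $1$ and $y$. Since $\e^{-\delta b}\le C(1+b)^{-4}$ for $b\ge0$,
\[
\Phi_{hy}(j)\le C\max(y^{-1},y^3)\,\bar h^{-1}(1+|j|/\bar h)^{-4}.
\]
The remaining integral over $y$ is finite, which proves (a).

\textbf{Part (b).} By (a), the absolute row and column sums of $S_m$ are bounded. This gives the first inequality. The rows of $S_m$ sum to one, so $(R^mx)_s=\sum_t(S_m)_{st}(x_s-x_t)$. By Minkowski's inequality and the subadditivity bound $w_p(x,j)\le(1+2j/\bar h)w_p(x,\bar h)$,
\[
|R^mx|_p\le C\sum_{j=1}^{n-1}\bar h^{-1}(1+j/\bar h)^{-4}w_p(x,j)\le Cw_p(x,\bar h).
\]

\textbf{Part (c).} For $z>0$ we have $g_m(z)\ge\e^{-1/z}$. By Lemma \ref{lem:eig}(a) below, every nonzero eigenvalue of $K$ is at least $\{2\sin(\pi/2n)\}^4\ge16/n^4$.
\end{proof}

Write the nonzero eigenvalues of $K$ as $\sigma_1^4\le\dots\le\sigma_{n-2}^4$, with $\sigma_k>0$. The matrix $K$ commutes with time reversal. We may therefore choose corresponding real orthonormal eigenvectors $v_k$ that are symmetric or antisymmetric, with $v_{k,n}\ge0$.

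\begin{lemma}\label{lem:eig}
The bounds below hold for all $k$. The limits hold whenever $k\to\infty$ and $k/n\to0$.
\begin{enumerate}
\item[(a)] $\sigma_k=2\sin(\theta_k/2)$ with $\pi k/n\le\theta_k\le\pi(k+1)/n$.
\item[(b)] Put $\tau_k=\sqrt n\,\Delta v_{k,n}/\sigma_k$. Then $\sqrt n|v_k|_\infty+|\tau_k|\le C$, $\sqrt n\,v_{k,n}\to2$ and $\tau_k\to2$.
\item[(c)] For each $q\in\{1,2,3\}$ there are real numbers $\alpha_{kt}$, $q<t\le n$, such that for all $x$,
\begin{equation}\label{eq:parts}
v_k'x=\sigma_k^{-q}\sum_{t=q+1}^n\alpha_{kt}\Delta^qx_t+1\{q=3\}\,\sigma_k^{-4}\big(\Delta^2x_n\,\Delta v_{k,n}-\Delta^2x_3\,\Delta v_{k,2}\big).
\end{equation}
For $q=3$, $\alpha_{kt}=-\Delta v_{k,t-1}/\sigma_k$. In each case $\sum_t\alpha_{kt}^2$ is bounded and tends to one, and $\tilde\alpha_k(\xi)=\sum_t\alpha_{kt}\e^{\ii t\xi}$ satisfies
\begin{equation}\label{eq:four}
|\tilde\alpha_k(\xi)|\le Cn^{-1/2}\big||\xi|-\theta_k\big|^{-1},\qquad|\xi|\le\pi .
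\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (a).} Let $L_1$ be the Laplacian of the path on $n$ vertices, with eigenvalues $4\sin^2(\pi j/2n)$, $0\le j<n$. Let $L_0$ be the tridiagonal Toeplitz matrix $(-1,2,-1)$ of order $n-2$, with eigenvalues $4\sin^2\{\pi j/(2n-2)\}$, $1\le j\le n-2$. Then
\[
\|L_1u\|^2=\|D'u\|^2+(\Delta u_2)^2+(\Delta u_n)^2,\qquad\|Dy\|^2=\|L_0y\|^2+y_1^2+y_{n-2}^2 .
\]
So $K\le L_1^2$ and $D'D\ge L_0^2$. The number $\sigma_k^4$ is the $(k+2)$th smallest eigenvalue of $K$ and the $k$th smallest of $D'D$. The min-max principle gives (a).

\textbf{Part (b).} Drop the index $k$. Extend $v$ linearly by two points at each end, so that
\begin{equation}\label{eq:bc}
\Delta^2v_t=0\quad\text{for }t=1,2,n+1,n+2 .
\end{equation}
The equation $Kv=\sigma^4v$ becomes $\Delta^4v_{t+2}=\sigma^4v_t$ for $1\le t\le n$. Its characteristic roots are $\e^{\pm\ii\theta}$ and $\e^{\pm\beta}$, where $2\sinh(\beta/2)=\sigma$. They are distinct, and $\beta\asymp\sigma\asymp\theta\asymp k/n$. Using the parity of $v$, we can write
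\[
v_t=P_t+Q_t,\qquad P_t=A\cos(\theta t+\phi),\qquad Q_t=\rho\,(\e^{\beta(t-n)}\pm\e^{\beta(1-t)}).
\]
Then $\Delta^2v_{t+1}=\sigma^2(Q_t-P_t)$, so \eqref{eq:bc} gives $P_t=Q_t$ at $t=1,n,n+1$. In particular
\begin{equation}\label{eq:ends}
v_n=2P_n=2Q_n,\qquad\Delta v_n=\Delta v_{n+1}=2\Delta P_{n+1}=2\Delta Q_{n+1}.
\end{equation}

Taking norms over $1\le t\le n$, we have $\|Q+P\|=1$ and $\|Q-P\|=\sigma^{-2}\|D'v\|=1$. Thus $\|P\|^2+\|Q\|^2=1$. Since $\pi/n\le\theta\le\pi-\pi/n$,
\[
\Big|\sum_{t=1}^n\cos^2(\theta t+\phi)-\frac n2\Big|\le\frac1{2\sin\theta}\le\frac n4 .
\]
Hence $A^2\le4/n$. From $P_n=Q_n$ we get $|\rho|\le|A|/(1-\e^{-\beta(n-1)})\le Cn^{-1/2}$, and then $\|Q\|^2\le C/k$. These facts and \eqref{eq:ends} give the bounds in (b).

Now let $k\to\infty$ and $k/n\to0$. Then $\|P\|\to1$, so $nA^2\to2$. Both $Q_n$ and $\Delta Q_{n+1}/\sigma$ equal $\rho(1+o(1))$, while $P_n^2+(\Delta P_{n+1}/\sigma)^2=A^2(1+O(\theta))$. By \eqref{eq:ends}, $n\rho^2\to1$. The sign convention gives $\sqrt n\rho\to1$, and both limits follow.

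\textbf{Part (c).} Start from $v'x=\sigma^{-4}\sum_{t=3}^n\Delta^2v_t\,\Delta^2x_t$. Summation by parts, using \eqref{eq:bc} when $q=1$, gives \eqref{eq:parts} with $\alpha_t=(-1)^q\sigma^{q-4}\Delta^{4-q}v_{t+2-q}$. The operator $\sigma^{-1}\Delta$ preserves the amplitude of a sinusoid of frequency $\theta$, and maps $\e^{\pm\beta t}$ to $\pm\e^{\pm\beta(t-1/2)}$. Therefore
\[
\alpha_t=A\cos(\theta t+\phi')+\rho_1\e^{\beta(t-n)}+\rho_2\e^{-\beta t},\qquad|\rho_1|+|\rho_2|\le Cn^{-1/2}.
\]
The claims about $\sum\alpha_t^2$ follow as in (b). To obtain \eqref{eq:four}, sum the geometric series. Each denominator, $|1-\e^{\ii(\xi\pm\theta)}|$ or $|1-\e^{-\beta\pm\ii\xi}|$, is at least a constant multiple of $||\xi|-\theta|$.
\end{proof}

For the next two lemmas, suppose that $h\to\infty$, $h/n\to0$ and $m\to m_\infty\in\mathbb N\cup\{\infty\}$. Put $g_\infty(z)=\e^{-1/z}$, $G_k=g_m(h^4\sigma_k^4)$ and $k(y)=\lceil ny/(\pi h)\rceil$. For each $y>0$ we have $k(y)\to\infty$ and $k(y)/n\to0$.

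\begin{lemma}\label{lem:sum}
Let $j\in\{1,2\}$ and $1<r\le4j$. Then
\begin{equation}\label{eq:sum}
\frac1n\sum_kG_k^j\sigma_k^{-r}\sim\frac{h^{r-1}}\pi\int_0^\infty g_{m_\infty}(y^4)^jy^{-r}dy .
\end{equation}
Let $p_k$ be probability weights proportional to $G_k^j\sigma_k^{-r}$, and let $b_k$ and $b_{kl}$ be uniformly bounded arrays. If $b_{k(y)}\to0$ for all $y>0$, then $\sum p_kb_k\to0$. If $b_{k(y)k(y')}\to0$ for all $y\ne y'$, then $\sum p_kp_lb_{kl}\to0$. Finally, if $m_\infty=\infty$, then $\tr S_m\sim\Gamma(3/4)\,n/(\pi h)$.
\end{lemma}

\begin{proof}
For any array, $(\pi h/n)\sum_kb_k=\int_0^\infty b_{k(y)}dy$, where $b_k=0$ for $k>n-2$. By Lemma \ref{lem:eig}(a), $h\sigma_{k(y)}\to y$ and $h\sigma_{k(y)}\ge2y/\pi$. By \eqref{eq:g}, $G_{k(y)}^j(h\sigma_{k(y)})^{-r}\le C\min(1,y^{-r})$. Dominated convergence in one or two variables proves the first three claims. For the last, use $\tr S_m=2+\sum_k(1-G_k)$, the bound $1-G_{k(y)}\le C\min(1,y^{-4})$, and $\int_0^\infty(1-\e^{-1/y^4})dy=\Gamma(3/4)$.
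\end{proof}

Substituting $y^{-4}$ as the variable of integration gives beta integrals, and hence
\begin{equation}\label{eq:beta}
\frac1\pi\int_0^\infty g_m(y^4)^2y^{-2\nu}dy=\kappa_\nu(m),\qquad\frac4\pi\int_0^\infty g_m(y^4)y^{-3}dy=\chi(m).
\end{equation}
Both identities also hold for $m=\infty$.

\begin{lemma}\label{lem:lln}
Let $u_t$ satisfy Assumption \ref{as:model} with $q\le3$, and put $z_k=\sigma_k^\eta\sum_t\alpha_{kt}u_t$. For any weights $p_k$ as in Lemma \ref{lem:sum},
\[
\sum_kp_kz_k^2\to_p\omega^2,\qquad\sum_kp_k\tau_kz_k\to_p0 .
\]
\end{lemma}

\begin{proof}
The covariances are
\[
\E z_kz_l=\frac{(\sigma_k\sigma_l)^\eta}{2\pi}\int_{-\pi}^\pi\tilde\alpha_k(\xi)\overline{\tilde\alpha_l(\xi)}\,|\xi|^{-2\eta}s(\xi)\,d\xi .
\]
For $0<\epsilon\le1/2$ let $U_k=\{\xi:||\xi|-\theta_k|\le\epsilon\theta_k\}$. By \eqref{eq:four} and $|\eta|<1/2$,
\begin{equation}\label{eq:tail}
\theta_k^{2\eta}\int_{[-\pi,\pi]\setminus U_k}|\tilde\alpha_k|^2|\xi|^{-2\eta}d\xi\le\frac C{n\theta_k}\int_{y>0,\,|y-1|>\epsilon}\frac{y^{-2\eta}}{(y-1)^2}dy\le\frac{C_\epsilon}k .
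\end{equation}
The same bound holds with $\eta$ replaced by zero. On $U_k$ we have $(\theta_k/|\xi|)^{2\eta}=1+O(\epsilon)$. Parseval's identity now shows that $\E z_k^2\le C$ for all $k$. Letting $n\to\infty$ and then $\epsilon\to0$, it also shows that $\E z_{k(y)}^2\to\omega^2$. If $y\ne y'$ and $\epsilon$ is small, then $U_{k(y)}$ and $U_{k(y')}$ are eventually disjoint. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, $\E z_{k(y)}z_{k(y')}\to0$.

Lemma \ref{lem:sum} therefore gives $\sum p_k\E z_k^2\to\omega^2$ and $\sum p_kp_l|\E z_kz_l|\to0$. The second assertion follows because the $\tau_k$ are bounded. For the first, write $\sum p_kz_k^2=\sum_{i,j}T_{ij}\varepsilon_i\varepsilon_j$ with $T$ symmetric. Its variance is at most
\[
C\sum_{i,j}T_{ij}^2=C\sum_{k,l}p_kp_l(\E z_kz_l)^2\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fclt}
Under Assumption \ref{as:model}, Assumption \ref{as:gen} holds with $p=2$ and $a_n=n^{d-1/2}$. If $q\ge3$, then $(F_n,Y_n)\wto(X,X''(1))$, and $X''(1)$ is a nondegenerate normal variable.
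\end{lemma}

\begin{proof}
The spectral representation and dominated convergence give
\begin{equation}\label{eq:var}
\frac{\E(u_1+\dots+u_j)^2}{j^{1+2\eta}}\to\frac{\omega^2}{2\pi}\int_{\mathbb R}\frac{4\sin^2(\xi/2)}{|\xi|^{2+2\eta}}d\xi\in(0,\infty).
\end{equation}
We use the following standard result (Davydov, 1970; Giraitis, Koul and Surgailis, 2012, Chapter 4). If the partial sums of a linear process with i.i.d.\ finite-variance innovations have variance asymptotic to a positive multiple of $j^{2H}$, $0<H<1$, then their normalized finite-dimensional distributions converge to those of a fractional Brownian motion $W$ with index $H$.

Let $W_n$ be the step function of $n^{-1/2-\eta}\sum_{i\le t}u_i$. By \eqref{eq:var}, $\E|W_n(r)-W_n(r')|^2\le C(|r-r'|+1/n)^{1+2\eta}$. Approximation by step functions on a fixed grid then gives $(W_n,W_n(1))\wto(W,W(1))$ in $L^2\times\mathbb R$.

Normalized summation converges to integration in operator norm, both as a map into $L^2$ and when evaluated at $r=1$. The initial values are negligible. This proves the convergence in case (I). In case (L), summation by parts gives the limit $X(r)=W(r)+\gamma\int_0^r\e^{\gamma(r-y)}W(y)dy$ in the same way. The paths of $W$ are nowhere differentiable, so $X$ is not affine. Finally, $X''(1)$ is either $W(1)$ or an integral of $W$ against a positive weight. Its variance is positive because the covariance function of $W$ is positive on $(0,1]^2$.
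\end{proof}

\subsection{Main Results}

We repeatedly use the identities
\begin{equation}\label{eq:err}
\hat f^{(m)}-f=S_mc-R^mf=c-\hat c^{(m)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\textbf{(i)$\Rightarrow$(ii).} Lemma \ref{lem:main}(b) holds for every realization of $(\lambda,m)$. Hence
\[
|\hat f^{(m)}-f|_p\le C|c|_p+Cw_p(f,\bar h).
\]
For each $b>0$, convergence of $F_n$ in $\mathbb B_p$ implies
\[
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\Pr\{w_p(f,\epsilon n)>ba_n\}=0 .
\]
For $p=\infty$ this is the usual modulus condition for a continuous limit. For $p<\infty$ it follows from tightness and the equicontinuity of translations on compact subsets of $L^p$. Condition (i) says that $\bar h/n\to_p0$, so (ii) follows.

\textbf{(ii)$\Rightarrow$(iii).} This is Slutsky's lemma.

\textbf{(iii)$\Rightarrow$(i).} Put $A_n=|x|_2^2/a_n^2$, $A_n'=|\hat f^{(m)}|_2^2/a_n^2$ and $A_n''=|\hat c^{(m)}|_2^2/a_n^2$. The symmetric matrix $R^m$ has its eigenvalues in $[0,1]$, so $A_n'+A_n''\le A_n$. Both $A_n$ and $A_n'$ converge in distribution to $\int X^2$. Therefore
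\[
0\le\E\big[\e^{-A_n}(\e^{A_n''}-1)\big]\le\E\e^{-A_n'}-\E\e^{-A_n}\to0 .
\]
Since $A_n=O_p(1)$, this forces $A_n''\to_p0$. On the other hand, $|(I-\Pi)x|_2/a_n\wto\|(I-\mathcal P)X\|_{L^2}$, which is positive almost surely. Lemma \ref{lem:main}(c) now gives $n/h\to_p\infty$, which is (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
As above, $|R^mf|_2=o_p(a_n)$. By Lemma \ref{lem:main}(a),
\[
\E|S_mc|_2^2\le Cn^{-1}\sum_{s,t}(S_m)_{st}^2\le C/\bar h=o(a_n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hp}]
Let $J_{ts}=(t-s+1)_+$ for $1\le t\le n$ and $3\le s\le n$. Then $D'J=I$, so the Moore--Penrose inverse of $K$ is $K^+=(I-\Pi)JJ'(I-\Pi)$. Comparing eigenvalues,
\[
R^m=(I+n^{-4}K^+/\mu)^{-m}(I-\Pi).
\]
Identify vectors with step functions. An $n\times n$ matrix $T$ then acts as the integral operator with kernel $nT_{\lceil nr\rceil,\lceil nr'\rceil}$. The kernels of $\Pi$ and $n^{-4}JJ'$ converge uniformly to those of $\mathcal P$ and $\mathcal J\mathcal J^*$. Hence the nonnegative operators $n^{-4}K^+$ converge in norm to $\mathcal C$, and the displayed operator converges in norm to $(I+\mathcal C/\mu)^{-m}(I-\mathcal P)$. The continuous mapping theorem completes the proof.
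\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The statements about the limits of $\Xi_n$ and $Y_n$ follow from Lemma \ref{lem:fclt}. For the rest we may pass to subsequences and assume $m\to m_\infty\in\mathbb N\cup\{\infty\}$. Write $\|\cdot\|_{\E}$ for the root mean square of a random variable. In case (I), \eqref{eq:var} and summation give
\begin{equation}\label{eq:mom}
\|\Delta^jf_t\|_{\E}\le Cn^{d-j-1/2},\qquad0\le j<q,\quad1\le t\le n .
\end{equation}

\textbf{Part (a).} Put $\Omega_n=n^{2d-1}(h/n)^{2\nu-1}$. Then $\Omega_n\ge h^{2\nu-1}\to\infty$, while $|S_mc|_2\le|c|_2=O_p(1)$. By \eqref{eq:err}, it suffices to prove
\begin{equation}\label{eq:goal}
|R^mf|_2^2=\frac1n\sum_kG_k^2(v_k'f)^2=\kappa_\nu(m)\,\Omega_n\{\Xi_n+o_p(1)\}.
\end{equation}

\emph{Case (I) with $q\le2$.} By \eqref{eq:parts}, $v_k'f=\sigma_k^{-d}z_k$. Lemmas \ref{lem:sum} and \ref{lem:lln} with $(j,r)=(2,2d)$, together with \eqref{eq:beta}, give \eqref{eq:goal}.

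\emph{Case (L).} Write $f_t=\sum_{i\le t}u_i+e_t$. Then $\Delta e_t=(\e^{\gamma/n}-1)f_{t-1}$ and $|f|_2=O_p(\sqrt n)$. By Lemma \ref{lem:main}(b),
\[
|R^me|_2\le Cw_2(e,h)=O_p(hn^{-1/2})=o_p(h^{1/2}).
\]
So \eqref{eq:goal} follows from the unit root case.

\emph{Case (I) with $q\ge3$.} The third-difference version of \eqref{eq:parts} gives $v_k'f=T_{1k}+T_{2k}+T_{3k}$, where
\[
T_{1k}=-\sigma_k^{-4}\sum_{t=4}^n\Delta v_{k,t-1}\Delta^3f_t,\qquad T_{2k}=n^{d-3}Y_n\tau_k\sigma_k^{-3},\qquad T_{3k}=-\sigma_k^{-4}\Delta^2f_3\,\Delta v_{k,2}.
\]
Put $\Sigma_i=n^{-1}\sum_kG_k^2T_{ik}^2$. By parity, $|\Delta v_{k,2}|=|\Delta v_{k,n}|$. Lemmas \ref{lem:eig}(b) and \ref{lem:sum} with $(j,r)=(2,6)$ give
\[
\Sigma_2=n^{2d-6}h^5\,Y_n^2\{4\kappa_3(m)+o(1)\},\qquad\Sigma_3=O_p(h^5/n)=o_p(\Omega_n).
\]

Suppose $q=3$. Then $T_{1k}=\sigma_k^{-d}z_k$. As in the first case, $\Sigma_1=O_p(h^{2d-1})$, and $\Sigma_1=\kappa_d(m)h^{2d-1}\{\omega^2+o_p(1)\}$ when $d\le3$. The ratio of $h^{2d-1}$ to $n^{2d-6}h^5$ is $(h/n)^{2d-6}$. Hence $\Sigma_2=o_p(\Omega_n)$ if $d<3$, and $\Sigma_1=o_p(\Omega_n)$ if $d>3$. Cross products involving a negligible term are negligible by the Cauchy--Schwarz inequality. If $d=3$, both terms contribute. Their cross product is $O(h^5)\,Y_n\sum_kp_k\tau_kz_k=o_p(h^5)$ by Lemma \ref{lem:lln}. This proves \eqref{eq:goal} for $q=3$.

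Suppose $q\ge4$, and let $\nabla$ be the first-difference matrix. Then $n\Sigma_1=\|R^mK^+\nabla'y\|^2$, where $y$ lists the values $\Delta^3f_t$, $4\le t\le n$, padded with a zero at each end. By \eqref{eq:g}, the operator norms of $K^+R^m$ and $D'K^+R^m$ are at most $Ch^4$ and $Ch^2$. Lemma \ref{lem:sob} with $\ell=h$ shows that $\nabla K^+R^m$, and hence its transpose, has norm at most $Ch^3$. By \eqref{eq:mom}, $\|y\|^2=O_p(n^{2d-6})$. Thus $\Sigma_1=O_p(n^{2d-7}h^6)=o_p(\Omega_n)$, and \eqref{eq:goal} follows.

\textbf{Part (b).} Let $b$ be a cubic sequence with $\Delta^2b_t=(t-3)/(n-3)$. By \eqref{eq:parts},
\[
v_k'b=\sigma_k^{-4}\Big(\Delta v_{k,n}-\frac{v_{k,n-1}-v_{k,2}}{n-3}\Big).
\]
Apply Lemma \ref{lem:eig}(b), then Lemma \ref{lem:sum} with $(j,r)=(1,3)$ and $(1,4)$, and then \eqref{eq:beta}. This gives
\begin{equation}\label{eq:cubic}
(R^mb)_n=\frac1n\sum_kG_k\sigma_k^{-3}(\sqrt n\,v_{k,n})\tau_k+O\Big(n^{-2}\sum_kG_k\sigma_k^{-4}\Big)=h^2\{\chi(m)+o(1)\}.
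\end{equation}

Let $e$ be $f-(\Delta^2f_n)b$ minus the affine sequence that makes $e_{n-1}=e_n=0$. Then
\[
\Delta^2e_t=\Delta^2f_t-\Delta^2f_n+\frac{n-t}{n-3}\,\Delta^2f_n .
\]
Put $\iota=\min(d-5/2,1/2)>0$. By \eqref{eq:var} and \eqref{eq:mom}, $\|\Delta^2e_t\|_{\E}\le Cn^{d-5/2-\iota}(n-t)^\iota$. Summing twice from the right gives $\|e_t\|_{\E}\le Cn^{d-5/2-\iota}(n-t)^{2+\iota}$. Since $2+\iota<3$, Lemma \ref{lem:main}(a) yields
\[
\|(R^me)_n\|_{\E}\le\sum_t|(S_m)_{nt}|\,\|e_t\|_{\E}\le Cn^{d-5/2}h^2(h/n)^\iota .
\]
The same lemma gives $(S_mc)_n=O_p(1)$. Now $R^mf=(\Delta^2f_n)R^mb+R^me$, so \eqref{eq:err} and \eqref{eq:cubic} prove (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bic}]
We first check that a minimizer exists. Let $r_0\in(0,1)$ be the largest eigenvalue of $R$. For fixed data, the first term of \eqref{eq:ic} is $O(r_0^{2m})$. The second lies below its limit by at least a constant multiple of $r_0^m$. Thus $IC(m)$ is eventually below its own limit, and the infimum is attained.

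\textbf{Part (a).} Necessity follows from Theorem \ref{thm:iff} and $\hat m\le M_n$. For sufficiency we argue along subsequences. If $\lambda/n^4\to0$, Theorem \ref{thm:iff} applies directly. We may therefore assume that $\lambda/n^4$ is bounded away from zero.

Take $m^*=\min(M_n,\lceil\lambda/n^2\rceil)$. For large $n$,
\[
n^2/2\le\lambda/m^*\le\max(\lambda/M_n,n^2)=o(n^4).
\]
Lemma \ref{lem:main}(a) gives $\tr S_{m^*}\le C\sqrt n$ and $\tr R=n-O(1)$. Theorem \ref{thm:iff} and \eqref{eq:err} give $|R^{m^*}x|_2=o_p(a_n)$. From $IC(\hat m)\le IC(m^*)$ we obtain
\[
|R^{\hat m}x|_2^2\le|R^{m^*}x|_2^2+Cn^{-1/2}(\log n)\,|x|_2^2=o_p(a_n^2).
\]
As in the proof of Theorem \ref{thm:iff}, Lemma \ref{lem:main}(c) now forces $\lambda/(\hat mn^4)\to_p0$. That theorem allows random tuning, so it gives consistency in $|\cdot|_p$.

\textbf{Part (b).} Put $\epsilon_n=(\log n/n)^{1/(2\nu)}$, and let $m(s)=\lceil\mu(s\epsilon_n)^{-4}\rceil$ for $s>0$. For fixed $s$ we have $m(s)\to\infty$ and $h\sim sn\epsilon_n$. Since $\nu>1/2$, it follows that $h\to\infty$ and $h/n\to0$. Define
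\[
A_n(s)=\frac{|\hat c^{(m(s))}|_2^2}{n^{2d-1}\epsilon_n^{2\nu-1}},\qquad P_n(s)=\frac{\log n}{\epsilon_n^{2\nu-1}}\,\frac{\tr S_{m(s)}}{\tr R},\qquad V_n=\frac{|Rx|_2^2}{n^{2d-1}} .
\]
Then $\epsilon_n^{1-2\nu}IC(m(s))=A_n(s)/V_n+P_n(s)$. By Lemma \ref{lem:fclt} and the operator convergence in the proof of Proposition \ref{prop:hp}, $(V_n,\Xi_n)\wto(V,\Xi)$. Both limits are positive almost surely.

By Theorem \ref{thm:rate}(a), \eqref{eq:err} and Lemma \ref{lem:sum}, for each fixed $s$,
\begin{equation}\label{eq:unif}
A_n(s)-\kappa_\nu(\infty)\,\Xi_n\,s^{2\nu-1}\to_p0,\qquad P_n(s)\to\frac{\Gamma(3/4)}{\pi s}.
\end{equation}
The function $A_n$ is nondecreasing, $P_n$ is nonincreasing, and $\Xi_n=O_p(1)$. Comparison on a finite grid therefore shows that \eqref{eq:unif} holds uniformly on compact subsets of $(0,\infty)$.

Define $\hat s$ by $\hat m=\mu(\hat s\epsilon_n)^{-4}$. Then $\hat s$ minimizes $A_n/V_n+P_n$ over $(0,\infty)$. This function is $O_p(1)$ at $s=1$. It is at least $A_n(T)/V_n$ for $s\ge T$, and at least $P_n(1/T)$ for $s\le1/T$. By \eqref{eq:unif},
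\[
\lim_{T\to\infty}\limsup_{n\to\infty}\Pr\{\hat s\notin[1/T,T]\}=0 .
\]
On $[1/T,T]$ the function is uniformly within $o_p(1)$ of
\[
\kappa_\nu(\infty)\frac{\Xi_n}{V_n}s^{2\nu-1}+\frac{\Gamma(3/4)}{\pi s}.
\]
Since $\pi(2\nu-1)\kappa_\nu(\infty)=2^{-a}\Gamma(1+a)$, the unique minimizer of this expression on $(0,\infty)$ is $Z_n^{1/(2\nu)}$, where
\[
Z_n=\frac{2^a\Gamma(3/4)}{\Gamma(1+a)}\frac{V_n}{\Xi_n}\wto Z .
\]
The minimum is well separated, uniformly for $\Xi_n/V_n$ in compact subsets of $(0,\infty)$. Hence $\hat s-Z_n^{1/(2\nu)}\to_p0$.

It follows that $\epsilon_n^4\hat m=\mu\hat s^{-4}\wto\mu Z^{-2/\nu}$. By the uniformity in \eqref{eq:unif}, this holds jointly with $A_n(\hat s)\wto\kappa_\nu(\infty)\,\Xi\,Z^{1-1/(2\nu)}$. Finally, $|\hat f^{(\hat m)}-f|_2$ and $|\hat c^{(\hat m)}|_2$ differ by at most $|c|_2=O_p(1)$. This difference is negligible because $n^{2d-1}\epsilon_n^{2\nu-1}\to\infty$.
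\end{proof}

\end{document}
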